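# Convergence of Gradient Descent on Logistic Regression Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda$ be the top Hessian eigenvalue of a logistic regression problem at its minimizer. A step size below $2/\lambda$ makes the minimizer locally stable, yet gradient descent can still fail to reach it, and no criterion is known for when this happens. We prove that no algorithmic criterion exists. We start from the recent observation that a softmax attention layer is an exact gradient step, and read it backwards: a dataset is a prompt, and can be programmed. We first show that eight gradient steps can approximate any smooth map. We then compute, from any Turing machine, a rational dataset and a rational step size $\eta\le1.01/\lambda$. From standard Gaussian initialization, gradient descent converges with probability at least $0.99$ if the machine halts, and at most $0.01$ otherwise. We also obtain a single dataset on which convergence from a given rational point is undecidable.

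## 1 Introduction

Logistic regression is a basic test case for gradient descent (GD) with large step sizes. On separable data, GD drives the loss to zero with every constant step size (Wu et al., 2023, 2024). On non-separable data, the classical guarantee ties the step size $\eta$ to the global smoothness constant, whereas local stability needs only $\eta<2/\lambda$. Meng et al. (2024) found stable cycles between these two thresholds, even for $\eta<1/\lambda$. Meng et al. (2025) showed that normalizing the examples does not remove the cycles, and asked for conditions that guarantee convergence. This leaves a basic question open.

> *Given a dataset and a locally stable step size, can one determine whether GD will converge?*

Our approach comes from in-context learning. Zhang and Cao (2026) showed that a softmax attention layer, with the examples as its keys and values, performs exactly one step of normalized GD on the exponential loss. They used this identity to transfer optimization guarantees to looped transformers. We use it in the opposite direction. GD on the logistic loss is also such a layer, so we can try to program it as one programs a looped transformer, with groups of tokens that act only in prescribed phases. Our contributions are the following.

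- **Expressive power.** For every smooth map $F$, there is a rational dataset on which eight GD steps approximate $F$ in $C^2$. The minimizer is well conditioned and $\eta\le1.01/\lambda$.
- **Undecidability.** No algorithm distinguishes datasets on which randomly initialized GD converges with probability at least $1-\delta$ from those on which it does so with probability at most $\delta$.
- **A universal dataset.** On one fixed dataset, the basin of the minimizer is undecidable and has uncomputable Gaussian measure. It follows that convergence of the attention weights in the transformer of Zhang and Cao (2026) is undecidable, even on separable contexts.
- **Technique.** Approximation errors would normally ruin an unbounded computation. We construct a smooth map that simulates a counter machine under *every* sufficiently small perturbation respecting a finite symmetry group.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{sp}(\tau)=\log(1+e^\tau)$. The standard basis vectors are $\mathbf e_i$. Two maps are $\varepsilon$-close in $C^r$ if their derivatives of order at most $r$ differ by at most $\varepsilon$ on the stated domain.

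## 2 Related works

**Gradient descent on logistic regression.** The implicit bias of GD and of normalized GD is described by Soudry et al. (2018) and Ji and Telgarsky (2021). The works closest to ours are Meng et al. (2024, 2025), who construct periodic orbits. Chatziafratis et al. (2019) prove PSPACE-hardness for *online* gradient descent, where the order of the examples supplies the program. Here every step uses the same convex objective. To our knowledge, no undecidability result was known in this setting.

**Programming transformers.** Giannou et al. (2023) construct looped transformers that execute a program stored in the prompt. Petrov et al. (2024) approximate arbitrary functions by prompting an attention head. These constructions choose keys and values separately. In a gradient step the two are tied, so a coordinate that controls another is also pushed by it.

**Computation in dynamical systems.** Kilian and Siegelmann (1996) simulate counter machines in sigmoidal networks, and we borrow their idea of timing events with exponentially small signals. Turing completeness is also known for polynomial flows (Cardona et al., 2022) and replicator dynamics (Andrade et al., 2022). Korda (2026) and Shevchenko et al. (2026) prove that stability of polynomial vector fields is undecidable. These works can set the coefficients of their systems exactly, while we control the GD map only approximately. We rely instead on the fact that symmetry makes heteroclinic connections persistent (Guckenheimer and Holmes, 1988). Ashwin and Postlethwaite (2013) used this to realize finite graphs.

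## 3 Problem setups

**Logistic regression.** A dataset is a list of signed examples $z_1,\dots,z_n\in\mathbb Q^d$, each a label times a feature vector. Repetitions are allowed. An *instance* is a dataset together with a rational step size $\eta>0$. Its loss and GD map are
$$
\mathcal L(\theta)=\frac1n\sum_{i=1}^n\mathrm{sp}(-\langle z_i,\theta\rangle),\qquad T(\theta)=\theta-\eta\nabla\mathcal L(\theta).
$$
The iterates $\theta_{t+1}=T(\theta_t)$ are taken in exact arithmetic.

**Definition 3.1.** An instance is *well conditioned* if $\mathcal L$ has a minimizer $\theta^*$ with
$$0.49\,I\preceq\eta\nabla^2\mathcal L(\theta^*)\preceq1.01\,I.$$

For such an instance, $\theta^*$ is the only critical point, and hence the only possible limit of GD. Near $\theta^*$, each step shrinks the error by a factor of at most $0.52$.

**Softmax attention.** Given a context $\tilde z_1,\dots,\tilde z_N$ and a parameter $\alpha>0$, each layer of the looped transformer of Zhang and Cao (2026) updates its query by
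$$
\theta\mapsto\theta+\alpha\sum_{i}\frac{e^{-\langle\tilde z_i,\theta\rangle}}{\sum_je^{-\langle\tilde z_j,\theta\rangle}}\,\tilde z_i=\theta-\alpha\nabla\log\sum_ie^{-\langle\tilde z_i,\theta\rangle}.\tag{1}
$$

**Counter machines.** A two-counter machine has two nonnegative integer counters and finitely many instructions. An instruction increments a counter, or tests a counter for zero and decrements it if it is nonzero, and then jumps or halts. From a Turing machine one can compute a two-counter machine that halts from $(0,0)$ exactly when the Turing machine halts on the empty input. There is also a fixed two-counter machine for which halting from $(N,0)$ is undecidable (Minsky, 1967).

## 4 Main results

### 4.1 Overview of theoretical results

Lemma 4.1 identifies logistic GD with an attention layer, and Theorem 4.2 shows how to program it. Theorem 4.3 is the undecidability result for random initialization. Theorem 4.4 gives the universal dataset, and Corollary 4.5 returns to transformers.

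### 4.2 A dataset can make gradient descent execute any smooth map

**Lemma 4.1.** The map $T$ is the layer (1) with $\alpha=\eta/n$ and context $z_S=\sum_{i\in S}z_i$, $S\subseteq[n]$.

*Proof.* Expanding the product gives $n\mathcal L(\theta)=\log\prod_i(1+e^{-\langle z_i,\theta\rangle})=\log\sum_Se^{-\langle z_S,\theta\rangle}$. ∎

**Theorem 4.2.** Let $F:\mathbb R^m\to\mathbb R^m$ be smooth, let $\Omega\subset\mathbb R^m$ be a compact box, and let $\varepsilon>0$. There are a well-conditioned instance in dimension $2m+5$ and affine coordinates $(v,w)$ such that $T^8$ is $\varepsilon$-close in $C^2$ to $(v,w)\mapsto(F(v),0)$ on $\Omega\times\{\|w\|_\infty\le1/4\}$.

In the construction, one coordinate of the query oscillates and acts as a positional encoding. It selects which group of examples drives the other coordinates. Its amplitude is so large that those examples barely disturb it.

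### 4.3 Convergence from random initialization is undecidable

**Theorem 4.3.** Given a Turing machine $M$ and a rational $\delta\in(0,1/2)$, one can compute a well-conditioned instance such that, for every $\sigma\in(0,1]$ and $\theta_0\sim\mathcal N(0,\sigma^2I)$, the following hold.

1. **Halting.** If $M$ halts on the empty input, GD converges with probability at least $1-\delta$.
2. **Non-halting.** Otherwise, GD converges with probability at most $\delta$.

The conclusion persists under sufficiently small changes of $\eta$ and sufficiently small weight decay.

Thus any checkable sufficient condition for convergence with high probability must miss some instances. The proof has three steps.

**Step 1.** We prove a version of Theorem 4.2 that respects symmetries. It also lets the simulated map stop the oscillating coordinate, after which GD converges (Theorem A.3).

**Step 2.** Sign symmetries make coordinate hyperplanes invariant. Near them, logarithms of coordinates move at constant speeds, up to bounded errors. We cannot prescribe these speeds exactly, but permutation symmetries force some to be equal (Lemma B.1).

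**Step 3.** We store each counter in a ratio $\varrho$ and implement two operations of the form $\varrho\mapsto k/\varrho$. Each is an involution whatever the value of $k$. Composing them in the two possible orders gives an increment and a decrement that cancel exactly (Lemma B.2).

### 4.4 A single dataset is a universal computer

**Theorem 4.4.** There are a dataset and an open interval of step sizes such that, for every rational $\eta$ in the interval, the instance is well conditioned and the following hold.

1. From $N$ one can compute a nonempty open rational box $U_N$. If the fixed machine of Section 3 halts from $(N,0)$, GD converges from every point of $U_N$. Otherwise it converges from none.
2. The probability that GD converges from $\mathcal N(0,I)$ is not a computable real number.

**Corollary 4.5.** Fix a rational $\alpha>0$ and start (1) at $\theta=0$. In some fixed dimension, no algorithm decides, given a linearly separable rational context, whether the attention weights converge as the depth tends to infinity.

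## 5 Conclusions and limitations

Viewing a dataset as a prompt shows that full-batch GD on one convex loss can perform arbitrary computations, even at a step size that is ideal near the minimizer.

These are worst-case results. The datasets are very large and exactly symmetric, the simulation is slow, and unbounded precision is essential. Useful sufficient conditions for convergence are not ruled out. We also treat only random and prescribed initializations. Whether convergence from *every* initialization is decidable remains open.

## Appendix A. Proof of Theorem 4.2

A *ridge sum* is a finite sum $\sum_k\varphi_k(\langle a_k,\theta\rangle)$ with smooth convex profiles $\varphi_k$. A profile is *balanced* if $\varphi''$ has compact support and $\varphi'(-\infty)=-\varphi'(+\infty)$. Any profile can be balanced without changing it on a given compact interval: cut off $\varphi''$ outside the interval and add a nonnegative bump on one side.

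Throughout, $G$ is a finite group of signed permutation matrices. It fixes added coordinates unless stated otherwise. All balls in this appendix are closed and centered at the origin.

**Lemma A.1.** Let $f$ be a $G$-invariant ridge sum on $\mathbb R^d$, let $\mathcal K$ be a ball, and let $\varepsilon>0$. There is a $G$-invariant instance in dimension $d+1$ with the following properties. Write $\theta$ for the first $d$ coordinates and $\omega'$ for a suitable affine function of the last. Then $T$ is $\varepsilon$-close in $C^2$ to $(\theta-\nabla f(\theta),0)$ on $\mathcal K\times[-1,1]$, and $T$ maps the origin to the point $(\theta,\omega')=(0,0)$.

*Proof.* Balance the profiles without changing $f$ on $\mathcal K$. Up to a constant, a balanced profile equals $\frac12\int\varphi''(\zeta)|\tau-\zeta|\,d\zeta$.

Put $\ell(\tau)=\mathrm{sp}(\tau)+\mathrm{sp}(-\tau)$. Replacing $|\tau|$ by $\ell(N\tau)/N$ convolves $\varphi$ with a logistic density of scale $1/N$. Take $N$ large, pass to Riemann sums, round the parameters, and average over $G$. Up to a constant, this approximates $f$ arbitrarily well in $C^3(\mathcal K)$ by an invariant sum $\sum_ic_i\ell(\langle a_i,\theta\rangle+b_i)$ with rational parameters and $c_i>0$.

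Write the last coordinate as $R\beta$. For rational $R>0$ and $a\in(0,1)$, consider
$$
\sum_ic_i\ell(\langle a_i,\theta\rangle+b_i\beta)+R^2\Big[\Big(\frac2{a^2}-\frac1a\Big)\mathrm{sp}(a\beta)+\Big(\frac2{a^2}+\frac1a\Big)\mathrm{sp}(-a\beta)\Big].
$$
This is a positive rational combination of logistic losses. Repeating examples turns it into $\eta\mathcal L$, where $\eta$ is the total weight. The GD map is
$$
\begin{aligned}
\theta^+&=\theta-\sum_ic_i\ell'(\langle a_i,\theta\rangle+b_i\beta)\,a_i,\\
\beta^+&=1+\beta-\tfrac2a\tanh\tfrac{a\beta}2-R^{-2}\sum_ic_ib_i\ell'(\langle a_i,\theta\rangle+b_i\beta).
\end{aligned}
$$
Set $\beta=1+\rho\omega'$. Choosing $\rho$ small, and then $a$ and $1/R$ small, gives the approximation. The last claim follows from $\ell'(0)=0$. ∎

The next lemma removes the convexity restriction and adds the stopping mechanism.

**Lemma A.2.** Let $\Phi:\mathbb R^k\to\mathbb R$ be smooth and $G$-invariant, where $G$ fixes the first coordinate $u^{(1)}$. Let $\mathcal U$ be a ball and let $\varepsilon>0$. There is a well-conditioned $G$-invariant instance in dimension $k+2$, with affine coordinates $(u,\omega,\omega')$ in which $u$ is the first $k$ coordinates of $\theta$, such that:

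1. $T$ maps the origin to the point with coordinates $(0,0,0)$.
2. On $\Sigma=\{u\in\mathcal U,\ u^{(1)}\le1/4,\ |\omega|,|\omega'|\le1\}$, the map $T^2$ is $\varepsilon$-close in $C^2$ to $(\nabla\Phi(u),0,0)$. Moreover $\theta^*\notin\Sigma$.
3. Suppose an orbit starts in $\Sigma$ and does not converge. If $u_{2t}\in\mathcal U$, then $u_{2t}^{(1)}<3/4$ and $\|u_{2t+2}-\nabla\Phi(u_{2t})\|\le\varepsilon$.

*Proof.* **Two objectives.** By approximation in $C^3(\mathcal U)$ and averaging, assume that $\Phi$ is a polynomial. Powers of linear forms span the polynomials, so $\Phi=\sum_j\pi_j(\langle a_j,u\rangle)$ with univariate polynomials $\pi_j$. Choose $K_0$ so that each $\pi_j(\tau)+K_0\tau^2$ has positive second derivative on the relevant interval. For small $\nu>0$, the form $\frac14\|u\|^2-\nu K_0\sum_j\langle a_j,u\rangle^2$ is a sum of squares of linear forms. Hence
$$
g_+=\tfrac14\|u\|^2+\nu\Phi,\qquad g_-=\big(\tfrac14+\tfrac1{2\nu}\big)\|u\|^2
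$$
agree on $\mathcal U$ with balanced ridge sums. They satisfy
$$
u/2-\nabla g_+(u)=-\nu\nabla\Phi(u),\qquad u/2-\nabla g_-(u)=-u/\nu.\tag{2}
$$
We also take $\nu$ so small that the first map sends $\mathcal U$ into its interior.

**Gating.** Introduce a scalar $b$. Replace each term $\varphi(\langle a,u\rangle)$ of $g_\pm$ by
$$
\tfrac12\varphi\big(\langle a,u\rangle+L(b\mp1)\big)+\tfrac12\varphi\big(\langle a,u\rangle-L(b\mp1)\big),
$$
and average over $G$. Call the results $\hat g_\pm$, and put $\hat g=\hat g_++\hat g_-$. Then $\hat g_\pm(\cdot,\pm1)=g_\pm$ on $\mathcal U$. Also $\|\nabla_u\hat g\|\le C_*$ everywhere, with $C_*$ independent of $L$.

Fix a ball $\mathcal V\supseteq\mathcal U$ of radius at least $2C_*+4$. For large $L$, the opposite slopes of each profile cancel on $\mathcal V\times\{\pm b\le1/2\}$. There $\hat g_\pm$ is independent of $u$ and affine in $b$. Fix such an $L$, and a positive bound $C_1\ge\sup|\partial_b\hat g|$.

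**The oscillator.** Let $\chi$ be smooth and convex, with $\chi'=0$ on $(-\infty,1/3]$ and $\chi'=1$ on $[2/3,\infty)$. We choose $L'$ large, then $\rho\le1/(12L')$ small, and then $R$ so large that $\gamma=C_1/R^2\le\rho/12$. Let $\psi$ be smooth and nonincreasing, with
$$
\psi=1\text{ on }(-\infty,-1+3\gamma],\quad\psi=0\text{ on }J=[-1+4\gamma,\,1-2\rho],\quad\psi=-1\text{ on }[1-\rho,\infty).
$$
Define $h$ by $h'(b)=b-\psi(b)$, so that $h$ is convex. The function
$$
f=\tfrac14\|u\|^2+\hat g(u,b)+\tfrac{10C_1}{L'}\chi\big(u^{(1)}-L'(b-1)\big)+R^2h(b)
$$
is an invariant ridge sum in the variables $(u,R(b-1))$. A unit gradient step in these variables reads
$$
u^+=u/2-\nabla_u\hat g-\tfrac{10C_1}{L'}\chi'\,\mathbf e_1,\qquad b^+=\psi(b)+10\gamma\chi'+\xi,\tag{3}
$$
where $\xi=-R^{-2}\partial_b\hat g$ satisfies $|\xi|\le\gamma$.

Put $b=1+\rho\omega$. Apply Lemma A.1 on a ball containing $\mathcal V\times\{|b|\le2\}$, with a tolerance chosen after all other parameters. This gives claim 1. The map $T$ satisfies the second equation of (3) with $|\xi|\le2\gamma$. It also preserves $\{u\in\mathcal V,\ |b|\le2,\ |\omega'|\le1\}$.

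**The minimizer.** On $\mathcal V\times\{|b|\le1/2\}$ we have $\psi=0$, $\chi'=1$, and both $\hat g_\pm$ are affine in $b$ and independent of $u$. The Jacobian of $T$ in the coordinates $(u,b,\omega')$ is therefore arbitrarily close to $\mathrm{diag}(I/2,0,0)$. So $T$ is a contraction of this convex region into itself. Its fixed point minimizes $\mathcal L$ and lies outside $\Sigma$. The Jacobian there is similar to $I-\eta\nabla^2\mathcal L(\theta^*)$, so the instance is well conditioned.

**Claim 2.** Start in $\Sigma$. In the first step $\chi'=0$ and $\psi=-1$, so $|b^++1|\le2\gamma$. In the second step $\chi'=1$ and $\psi=1$. As $L'\to\infty$, $\rho\to0$ and $R\to\infty$ in this order, the two steps of (3) converge in $C^2$ to the composition of the maps (2), and the new $\omega$ converges to $0$. That composition is $\nabla\Phi$.

**Claim 3.** If $b_t\in J$, then $|b_{t+1}|\le12\gamma$ and the orbit converges. So a non-convergent orbit avoids $J$. Induction using (3) now gives
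$$
b_{2t}\in(1-2\rho,\,1+\rho],\qquad b_{2t+1}\in[-1-2\gamma,\,-1+4\gamma).
$$
The two steps in $u$ thus follow (2) up to errors $O(\rho+1/L')$ and the final tolerance. This gives the required approximation. If $u_{2t}^{(1)}\ge3/4$, then $\chi'=1$ and $b_{2t+1}\ge-1+8\gamma$, a contradiction. ∎

**Theorem A.3 (Generalized version of Theorem 4.2).** Let $G$ act separately on $p\in\mathbb R^m$ and $x\in\mathbb R^{m'}$, fixing $p^{(1)}$. Let
$$F(p,x)=\big(P(p,x),\nabla_x\Psi(p,x)\big)$$
be smooth, with $P$ equivariant and $\Psi$ invariant and independent of $p^{(1)}$. Let $\Omega$ be a compact box on which $p^{(1)}\le1/8$, and let $\varepsilon>0$.

There is a well-conditioned instance in dimension $2m+m'+3$, with affine coordinates $(p,x,w)$ in which $(p,x)$ is the first $m+m'$ coordinates of $\theta$. With $\hat\Omega=\Omega\times\{\|w\|_\infty\le1/4\}$, it satisfies:

1. $T$ commutes with $G$, which acts on the first $m$ entries of $w$ as on $p$ and fixes the others. The coordinates of $T(0)$ are within $\varepsilon$ of zero.
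2. $T^8$ is $\varepsilon$-close in $C^2$ to $(F,0)$ on $\hat\Omega$, and $\theta^*\notin\hat\Omega$.
3. GD converges from every $(p,x,w)\in\hat\Omega$ for which the first entry of $F(F(p,x))$ equals $1$.

*Proof.* Introduce $y\in\mathbb R^m$ and $s\in\mathbb R$, and put
$$
\begin{aligned}
\Phi_0&=\tfrac12\|p\|^2+\tfrac12\|x\|^2,&\Phi_1&=\langle y,P(p,x)\rangle+\Psi(p,x),\\
\Phi_2&=\tfrac12\|x\|^2+\tfrac12\|y\|^2,&\Phi_3&=\langle p,y\rangle+\tfrac12\|x\|^2.
\end{aligned}
$$
Using cutoffs in $s$, choose an invariant $\Phi(p,x,y,s)$ equal to $\Phi_j+s\cdot((j+1)\bmod4)$ when $|s-j|\le1/3$, for $j=0,1,2,3$. From $|s|\le1/4$, four applications of $\nabla\Phi$ return $s$ to $0$ and give
$$
(p,x,y)\mapsto(p,x,0)\mapsto(\nabla_p\Psi,\nabla_x\Psi,P)\mapsto(0,\nabla_x\Psi,P)\mapsto(P,\nabla_x\Psi,0).
$$
If $(p,x)\in\Omega$, the first coordinate is at most $1/8$ before each application.

Apply Lemma A.2 with a sufficiently small tolerance. Take $\mathcal U$ to contain in its interior all these starting points and their first eight iterates under $\nabla\Phi$. Set $w=(y,s,\omega,\omega')$. Claims 1 and 2 follow by composition.

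For claim 3, a non-convergent orbit would follow those eight iterates closely. It would reach $u_{16}^{(1)}\ge3/4$, contradicting Lemma A.2. ∎

Theorem 4.2 follows by taking $G$ trivial and $x$ empty, and adding a dummy coordinate $p^{(1)}$ that is mapped to zero.

**Remark A.4.** The conclusions of Theorem A.3 use only symmetry and closeness to the ideal maps on compact sets. They therefore persist under small changes of $\eta$ and small weight decay. The construction is also effective when $P$, $\Psi$ and their derivatives are computable. With computable cutoffs, each choice must satisfy finitely many strict inequalities between computable numbers, such as suprema of derivatives on compact boxes. Each choice can thus be found by search.

## Appendix B. Robust simulation of counter machines

### B.1 Race automata

A *race automaton* has a finite set $I$ of runners and a finite set $Q$ of states, including $\mathsf{Halt}$. In each state $q\ne\mathsf{Halt}$, every runner $i$ is of one of three kinds:

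- *rising*, with rate $r_i(q)=-1$;
- *parked*, with $r_i(q)=-1$;
- *sinking*, with an integer rate $r_i(q)\ge1$.

Each rising runner $i$ has a successor state $q'=\mathrm{next}(q,i)$. We require that $i$ does not rise in $q'$, and that any runner parked in $q'$ is either $i$ or parked in $q$. In $\mathsf{Halt}$ all rates are zero and no runner rises. A group $\Gamma$ permutes $I$ and $Q$, preserving this structure.

Fix a rational $\kappa\in(0,1]$. For $x\in\mathbb R^I$, the *depth* of runner $i$ is $n_i=-\kappa^{-1}\log|x_i|$. Choose smooth monotone functions as follows:

- $\mathrm{rd}=0$ on $(-\infty,1/4]$, and $\mathrm{rd}(1-\tau)=1-\mathrm{rd}(\tau)$;
- $\mathrm{tr}=1$ on $(-\infty,-1/2]$, and $\mathrm{tr}=0$ on $[0,\infty)$;
- $\mathrm{fl}=-3/2$ on $(-\infty,-2]$, and $\mathrm{fl}(\tau)=\tau$ on $[-1,\infty)$.

Define $F$ on $(p,x)\in\mathbb R^Q\times\mathbb R^I$ by keeping the signs of the $x_i$ and setting
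$$
\begin{aligned}
p^+&=\sum_q\mathrm{rd}(p_q)\Big(\mathbf e_q+\sum_{i\text{ rising in }q}\mathrm{tr}(n_i)\,(\mathbf e_{\mathrm{next}(q,i)}-\mathbf e_q)\Big),\\
n_i^+&=\mathrm{fl}\Big(n_i+\sum_q\mathrm{rd}(p_q)\,r_i(q)\Big).
\end{aligned}\tag{4}
$$
Then $x_i^+=x_ia_i(p,x_i)$, where $a_i$ is smooth, positive and even in $x_i$. So $F$ has the form required by Theorem A.3, with
$$p^{(1)}=p_{\mathsf{Halt}},\qquad\Psi=\sum_i\int_0^{x_i}\zeta\,a_i(p,\zeta)\,d\zeta.$$
The group $G$ is generated by $\Gamma$ and the sign changes of the $x_i$. We take
$$\Omega=\{p\in[-1,2]^Q,\ p_{\mathsf{Halt}}\le1/8,\ \text{all }n_i\ge-2\}.$$

Let $\tilde F$ be any $G$-equivariant map that is $\varepsilon$-close in $C^2$ to $(F,0)$ on $\hat\Omega$. By sign symmetry we may assume $x\ge0$. For $q\ne\mathsf{Halt}$, let $\mathcal W_q\subset\hat\Omega$ be the box on which

- $\|p-\mathbf e_q\|_\infty\le1/8$,
- rising runners have depth at least $0$, and
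- parked runners have depth within $1/4$ of $-3/2$.

Put $C_0=10(1+\max_{i,q}|r_i(q)|)$. This constant does not depend on $\kappa$.

**Lemma B.1.** If $\varepsilon$ is sufficiently small, there are rates $\tilde r_j(q)$ with the following properties.

1. They vanish for parked runners and are otherwise within $10^{-3}$ of $r_j(q)$. They satisfy $\tilde r_{\pi j}(\pi q)=\tilde r_j(q)$ for all $\pi\in\Gamma$.
2. Start in $\mathcal W_q$ with finite depths. Let $i$ rise in $q$, and put
$$q'=\mathrm{next}(q,i),\qquad\tau=n_i/|\tilde r_i(q)|,\qquad\hat n_j=n_j+\tau\,\tilde r_j(q).$$
Suppose $\hat n_j\ge C_0$ for every $j\ne i$ that rises in $q$ or in $q'$.
   - If $q'\ne\mathsf{Halt}$, the orbit stays in $\hat\Omega$ and reaches $\mathcal W_{q'}$ with each depth within $C_0$ of $\hat n_j$.
   - If $q'=\mathsf{Halt}$, it reaches a point of $\hat\Omega$ at which $F(F(p,x))$ has $p_{\mathsf{Halt}}=1$.

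*Proof.* Below, $C$ denotes constants computable from the automaton and $\kappa$.

**Multipliers.** The $x_j$-component of $\tilde F$ is odd in $x_j$. It therefore equals $x_j\tilde a_j$, where $\tilde a_j$ is the average of its $x_j$-derivative over the segment from $0$ to $x_j$. Thus $\tilde a_j$ is $\varepsilon$-close to $a_j$ in $C^1$.

**Waiting.** On $\mathcal W_q$, let $v$ collect $p$, $w$ and the parked coordinates, and let $x'$ collect the other runners. Under $(F,0)$, the new $v$ is a constant in the interior of its range. Each coordinate $x_j$ of $x'$ is multiplied by the constant $e^{-\kappa r_j(q)}$. Under $\tilde F$, the new $v$ and the logarithms of these multipliers are therefore $C\varepsilon$-Lipschitz.

On the invariant face $x'=0$, the map $\tilde F$ is a contraction, with a unique fixed point $v_q$. For unparked $j$ define
$$\tilde r_j(q)=-\kappa^{-1}\log\tilde a_j(v_q,0).$$
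Uniqueness of $v_q$ and equivariance give claim 1.

While the orbit is in $\mathcal W_q$, each coordinate of $x'$ is bounded and changes geometrically. Hence $\sum_t\|x'_t\|\le C$, however long the stay. Also
$$\|v_{t+1}-v_q\|\le\tfrac12\|v_t-v_q\|+\|x'_t\|,$$
so $\sum_t\|v_t-v_q\|\le C$. Summing the logarithms of the multipliers gives, for unparked $j$ and up to and including the exit time,
$$|n_j(t)-n_j(0)-t\,\tilde r_j(q)|\le C\varepsilon\le1.\tag{5}$$

**Switching.** The orbit can leave $\mathcal W_q$ only when a rising depth becomes negative. By (5) and the hypothesis, this happens to runner $i$, at a time $t_1$ with $|t_1-\tau|\le3$. At that time $\mathrm{rd}(p_q)=1$ and all other rounded entries vanish.

Apply the ideal map (4) twice from this point. After the first application, $n_i\le-1$ and $p$ lies on the segment $[\mathbf e_q,\mathbf e_{q'}]$. In the second, $\mathrm{tr}(n_i)=1$, while every other runner rising in $q$ or $q'$ still has positive depth. Hence $p$ becomes $\mathbf e_{q'}$. This proves the halting case.

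Otherwise, a runner parked in $q'$ has rate $-1$ in both states, so it ends at depth $-3/2$. The two steps of $\tilde F$ differ from these ideal steps by at most $C\varepsilon$ in $p$, $w$ and all depths. They therefore end in $\mathcal W_{q'}$. The errors from (5), from $|t_1-\tau|\le3$ and from these two steps total at most $C_0$. ∎

We call an application of claim 2 a *move*, and say that runner $i$ *arrives*.

### B.2 The program

Fix a two-counter machine and an integer $\Theta\ge16$. We expand the machine into finitely many *lines*. A line $c$ performs a *pass* $(j_c,Y_c)\in\{1,2\}\times\{A,B\}$ and observes an outcome $o\in\{0,1\}$. It then halts or goes to a line $c^o\ne c$. Let $c_0$ be the first line.

Every instruction begins with the passes $(1,A),(1,A),(2,A),(2,A)$. The first pass of each pair serves as a zero test, with outcome $0$ meaning zero. An increment of counter $j$ continues with $(j,A),(j,B)$. A decrement of a nonzero counter continues with $(j,B),(j,A)$. Among any five consecutive lines, each counter receives a pass.

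The runners are a triple $I_j$ for each counter, two recorders $\mathsf{rec}_0,\mathsf{rec}_1$, and a memory runner $\mathsf{mem}_c$ for each line. The table lists the states. Here $S\subsetneq I_j$, the arriving runner is $i$, and unlisted runners sink at rate $1$.

| State | Rising | Parked | Other sinking rates | Next state |
|---|---|---|---|---|
| $\mathsf{Start}_0$ | $\mathsf{rec}_0$ | | | $\mathsf{Start}_1$ |
| $\mathsf{Start}_1$ | $\mathsf{rec}_1$ | $\mathsf{rec}_0$ | | $\mathsf{Write}(c_0)$ |
| $\mathsf{Write}(c)$ | $\mathsf{mem}_c$ | both recorders | other memory runners: $K$ | $\mathsf{Pass}(j_c,Y_c,\emptyset)$ |
| $\mathsf{Pass}(j,Y,\emptyset)$ | $I_j$ | both recorders | | $\mathsf{Pass}(j,Y,\{i\})$ |
| $\mathsf{Pass}(j,Y,S)$, $\#S=1$ | $I_j\setminus S$ | | $S$: $2$; $\mathsf{rec}_0$: $2$ | $\mathsf{Pass}(j,Y,S\cup\{i\})$ |
| $\mathsf{Pass}(j,Y,S)$, $\#S=2$ | $I_j\setminus S$ | | $S$: $2$ if $Y=A$, $2\Theta^2$ if $Y=B$; $\mathsf{rec}_0$: $\Theta$; $\mathsf{rec}_1$: $2\Theta$ | $\mathsf{Race}$ |
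| $\mathsf{Race}$ | both recorders | | | $\mathsf{Park}(o)$ if $i=\mathsf{rec}_o$ |
| $\mathsf{Park}(o)$ | $\mathsf{rec}_{1-o}$ | $\mathsf{rec}_o$ | | $\mathsf{Read}(o)$ |
| $\mathsf{Read}(o)$ | all memory runners | both recorders | | if $i=\mathsf{mem}_c$: $\mathsf{Write}(c^o)$ or $\mathsf{Halt}$, as line $c$ prescribes |

The integer $K$ depends only on $\Theta$ and is chosen below. The group $\Gamma=S_3\times S_3$ permutes each triple and acts on the sets $S$.

The pass states deliberately forget the current line, so their perturbed rates cannot depend on it. The line is recovered afterwards from the memory runners.

If a triple has depths $n_{(1)}\le n_{(2)}\le n_{(3)}$, its *gaps* are $g=n_{(2)}-n_{(1)}$ and $g'=n_{(3)}-n_{(2)}$. Its *ratio* is $\varrho=g/g'$.

**Lemma B.2.** There is $g_0$, computable from the automaton and independent of $\kappa$, with the following property. Under the assumptions of Lemma B.1, there are $\Lambda_1,\Lambda_2$ within $1\%$ of $\Theta^2$, determined by the rates $\tilde r$. Suppose an orbit starts in $\mathcal W_{\mathsf{Start}_0}$, and that

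- all depths lie in an interval $[D_0,1.1D_0]$,
- all four gaps are at least $g_0$, and
- $4/\Theta\le\varrho_j\Lambda_j^{-d_j}\le\Theta/4$ for integers $d_1,d_2\ge0$.

Then the orbit follows the run of the machine from $(d_1,d_2)$ through a sequence of moves.

*Proof.* We argue by induction along the run. Here $O(1)$ depends only on the automaton.

**Effect of a pass.** By Lemma B.1(1), the runners of a triple have equal rates outside that triple's pass states with $S\ne\emptyset$. Such moves change its gaps by $O(1)$.

In $\mathsf{Pass}(j,Y,S)$, the runners of $S$ share one rate and those of $I_j\setminus S$ share another. Let $\mu_s$ be the absolute value of the first rate divided by the second when $\#S=s$. By symmetry, $\mu_s$ depends only on $(j,Y,s)$. At the three arrivals of a pass, the depths of the triple are, up to $O(1)$,
$$
(0,\ g,\ g+g'),\qquad(\mu_1g,\ 0,\ g'),\qquad(\mu_1g+\mu_2g',\ \mu_2g',\ 0).
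$$
A pass therefore sends $(g,g')$ to $(\mu_2g',\mu_1g)+O(1)$.

We have $\mu_1,\mu_2\ge1.9$, and each counter receives a pass at least every five lines. For large $g_0$, the smaller gap thus stays above $g_0/2$ and grows geometrically. The relative errors are then summable, and over the entire run they change each ratio by a factor of at most $1.01$.

Apart from this factor, a pass acts by $\varrho\mapsto k_Y/\varrho$, where $k_Y=\mu_2/\mu_1$. Put $\Lambda_j=k_B/k_A$ for counter $j$. Then $k_A$ is within $1\%$ of $1$, and $\Lambda_j$ is within $1\%$ of $\Theta^2$. The pairs $AA$, $AB$ and $BA$ multiply $\varrho_j$ by $1$, $\Lambda_j$ and $\Lambda_j^{-1}$ respectively.

**Zero tests.** Between pairs of passes, it follows that $\varrho_j\le\Theta/2$ if counter $j$ is zero, and $\varrho_j\ge2\Theta$ otherwise. In the middle of a pair, $\varrho_j\le\Theta/2$. For $BA$ this uses the fact that the counter is nonzero.

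On entering $\mathsf{Race}$, the recorders $\mathsf{rec}_0$ and $\mathsf{rec}_1$ have depths $2g+\Theta g'$ and $g+2\Theta g'$, up to relative error $1\%$ and additive error $O(1)$. Here $g,g'$ are the gaps before the pass. The bounds on $\varrho_j$ give
$$|g-\Theta g'|\ge(g+\Theta g')/3.$$
So $\mathsf{rec}_0$ arrives first when $\varrho_j\le\Theta/2$, and $\mathsf{rec}_1$ arrives first when $\varrho_j\ge2\Theta$. In both cases the other recorder still has depth at least $g/5$.

**Memory.** We maintain the following invariant: on entering $\mathsf{Write}(c)$, every depth is at most $2D$, where $D$ is the depth of $\mathsf{mem}_c$. In particular $D\ge g_0/4$. The invariant holds after the two start moves, since all runners other than the recorders sink at nearly equal rates.

After $\mathsf{Write}(c)$, the other memory runners have depths in $[0.95KD,1.05KD]$, provided $K\ge100$. All remaining runners, which we call shallow, have depth at most $4D$.

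Each of the next six moves has a rising shallow runner. It therefore lasts at most twice the largest shallow depth, and its rates are at most $2\Theta^2+1$ in absolute value. Hence these six moves change any depth by at most $C_\Theta D$ in total, for an integer $C_\Theta\ge4$ depending only on $\Theta$.

Take $K=100C_\Theta$. The other memory runners then stay in $[0.9KD,1.1KD]$, and shallow depths stay below $0.02KD$. So $\mathsf{mem}_c$ arrives first in $\mathsf{Read}(o)$, and the correct next line is selected. Since $c^o\ne c$, the invariant is restored.

**Hypothesis of each move.** We must check that the other runners rising in the current or next state have predicted depth at least $C_0$.

- In the start moves, they have been sinking from depth at least $D_0$, and $D_0\ge g_0$.
- In $\mathsf{Write}(c)$, the triple sinks for a time close to $D$.
- At the first two arrivals of a pass, the remaining runners of the triple are at least one gap deep.
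- At the third arrival, both recorders have sunk throughout both gaps.
- In $\mathsf{Park}(o)$, all memory runners have been sinking since the pass began.
- The states $\mathsf{Race}$ and $\mathsf{Read}(o)$ were treated above.

In every case the predicted depth is at least $g_0/10-O(1)$, which exceeds $C_0$ for large $g_0$. ∎

## Appendix C. Proofs of Theorems 4.3 and 4.4 and Corollary 4.5

*Proof of Theorem 4.3.* Replace $M$ by a two-counter machine started at $(0,0)$.

**Parameters.** For three independent centered Gaussians of equal variance, the two gaps between the logarithms of their absolute values are almost surely positive. Their joint law does not depend on the variance. Choose $\Theta$ so that both triples have ratio in $[8/\Theta,\Theta/8]$ with probability at least $1-\delta/4$. This fixes the automaton and $g_0$.

Ratios do not depend on $\kappa$, while gaps are proportional to $1/\kappa$. Choose $\kappa$ so that all four gaps are at least $2g_0$ with probability at least $1-\delta/4$. Finally, take $\varepsilon<1/16$ as in Lemma B.1.

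Translate $p$ so that $\mathbf e_{\mathsf{Start}_0}$, which is fixed by $G$, becomes the origin. Apply Theorem A.3 and set $\tilde F=T^8$.

**The first step.** If $\theta_0$ is close enough to $0$, then $\theta_1\in\mathcal W_{\mathsf{Start}_0}$ up to signs, by Theorem A.3(1). By oddness, this step multiplies $x_i$ by
$$m_i+O(\|\theta_0\|),\qquad m_i=1-\eta\,\partial_{x_i}^2\mathcal L(0).$$
The numbers $m_i$ are rational, and by symmetry they agree within each triple. After a small rational change of $\eta$, they are all nonzero. For small $\|\theta_0\|$, the first step therefore shifts each depth by a bounded amount and changes each gap by at most $1$.

**Random initialization.** Write $\theta_0=\sigma\zeta$ with $\zeta$ standard Gaussian. For a suitable $C$, all $|\zeta_i|$ lie in $[1/C,C]$ with probability at least $1-\delta/2$. On this event all depths of $\theta_1$ equal $\kappa^{-1}\log(1/\sigma)$, up to an error bounded independently of $\sigma$. Hence there is a rational $\sigma_0>0$ such that, for every $\sigma\le\sigma_0$, the point $\theta_1$ satisfies the hypotheses of Lemma B.2 with $d_1=d_2=0$ with probability at least $1-\delta$.

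Suppose it does. If the machine halts, the last move and Theorem A.3(3) show that GD converges. If it does not halt, the orbit visits the compact set $\hat\Omega$ infinitely often. Since $\theta^*\notin\hat\Omega$, GD does not converge.

**Rescaling.** Replacing $(z_i,\eta)$ by $(\sigma_0z_i,\eta/\sigma_0^2)$ divides all iterates by $\sigma_0$ and preserves Definition 3.1. This gives the range $\sigma\in(0,1]$.

All thresholds above are computable, and so is the instance by Remark A.4. That remark also gives the persistence claim, since the $m_i$ stay bounded away from zero under small changes. ∎

*Proof of Theorem 4.4.* Carry out the same construction for the fixed machine of Section 3, without the final rescaling. Remark A.4 gives an interval of step sizes. Fix a rational $\eta$ in it. Each $v_q$ is the fixed point of a computable contraction, so the rates $\tilde r$ and the number $\Lambda_1$ are computable.

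Given $N$, choose gaps larger than $2g_0$ such that $\varrho_1\Lambda_1^{-N}$ and $\varrho_2$ lie in $(1/2,2)$. Realize them with all depths in $(D_0,1.05D_0)$ for a sufficiently large $D_0$, and take the other coordinates of $\theta_0$ close to zero. These conditions are open and computable, so we can find a rational box $U_N$ on which they hold. After the first step, Lemma B.2 applies with $(d_1,d_2)=(N,0)$. Claim 1 follows as before.

For claim 2, let $\mathcal B$ be the basin of $\theta^*$ and let $\mathbb P$ be the standard Gaussian measure. The set $\mathcal B$ is the union of the preimages, under the iterates of $T$, of a small open rational box containing $\theta^*$. It is therefore a computably enumerable union of open rational boxes. Consequently $\mathbb P(\mathcal B\cap U_N)$ and $\mathbb P(\mathcal B\setminus\overline{U_N})$ can both be computably approximated from below, uniformly in $N$.

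Their sum is $\mathbb P(\mathcal B)$. If this number were computable, we could compute $\mathbb P(\mathcal B\cap U_N)$ to any precision. By claim 1, it equals $\mathbb P(U_N)>0$ or $0$ according to whether the machine halts. This is a contradiction. ∎

*Proof of Corollary 4.5.* Take the dataset of Theorem 4.4, and a rational $c>0$ such that $\eta=\alpha nc^2$ lies in its interval. Let $m$ be a common denominator of the data. Given $N$, find $\bar\theta\in U_N$ with all coordinates in the dense set $m\log\mathbb Q_{>0}$. Then every $e^{-\langle z_S,\bar\theta\rangle}$ is rational.

Form the context containing each token $cz_S$ with multiplicity proportional to $e^{-\langle z_S,\bar\theta\rangle}$. Let $\theta_l$ be the iterates of (1) from zero. By Lemma 4.1, $\bar\theta+c\theta_l$ is the GD orbit from $\bar\theta$. This orbit is bounded, whether or not the machine halts.

The ratios of the attention weights on $cz_{\{i\}}$ and $cz_\emptyset$ determine all the $\langle z_i,\theta_l\rangle$. The $z_i$ span the space, because the Hessian at $\theta^*$ is positive definite. So the weights converge exactly when the orbit does, which is exactly when the machine halts from $(N,0)$.

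Finally, append a coordinate equal to $1$ to every token. This makes the context linearly separable. It shifts all attention scores equally, and so leaves the weights unchanged. ∎
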